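# The cost of restoring orthogonality: kernel-function-based interior-point methods for conic reformulations of convex quadratic optimization over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex quadratic objective over a symmetric cone of rank $r$ can be treated directly, or it can be moved into an auxiliary symmetric cone of rank $k$, which makes the search directions orthogonal. For $k=2$ the known iteration bounds of the two approaches have the same order. We prove instance-by-instance lower bounds for the second approach, for feasible methods with Nesterov-Todd scaling.

For epigraph reformulations with their natural starting point, every kernel function gives exactly the directions of the direct method, but the step sizes obey an extra restriction. Suppose that $k\le r$ and that the quadratic term accounts for a fixed share of the initial duality gap. Then large-update methods with an Armijo rule and the kernel $\psi'(t)=t-t^{-q}$, $q\ge1$, need $\Omega((r/k)^{(q+1)/(2q)})$ iterations. For an arbitrary exact reformulation of the objective, centrally started long-step methods with a fixed kernel and at most full steps need $\Omega(\max\{\sqrt{r/k},\,r/k^2\})$ iterations, provided that they keep the auxiliary variables in a wide neighborhood.

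On projection problems the direct method does the same task in $O(1)$ iterations. For the logarithmic kernel and at most full steps, an added rank $O(r)$ suffices to reproduce every large-update Armijo run of the direct method.

**MSC:** 90C25; 90C51

**Keywords:** interior-point methods; convex quadratic optimization; kernel function; Euclidean Jordan algebras; epigraph reformulation; lower bounds

## 1 Introduction

Kernel functions were introduced by Peng *et al.* [1] and Bai *et al.* [2] to improve the iteration bounds of large-update interior-point methods (IPMs) for linear optimization. Vieira [3] extended the theory to linear optimization over symmetric cones (SCO). Cai *et al.* [4] extended it to convex quadratic optimization over symmetric cones (CQSCO). The bounds have the same form in all three settings.

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with unit $e$, trace inner product and cone of squares $\mathcal K$. We consider the problem

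$$\min\Big\{f(x)=\tfrac12\langle x,\mathcal Qx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\}\tag{P}$$

and its dual

$$\max\Big\{-\tfrac12\langle x,\mathcal Qx\rangle+b^Ty:\ \mathcal A^Ty+s=\mathcal Qx+c,\ s\in\mathcal K\Big\}.\tag{D}$$

Here $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A$ is surjective or absent. We assume that a strictly feasible triple $(x,y,s)$ exists. Then there is an optimal triple $(x^*,y^*,s^*)$ with $\langle x^*,s^*\rangle=0$. For each $\mu>0$ there is also a unique strictly feasible triple with $x\circ s=\mu e$, the $\mu$-center.

The Nesterov-Todd (NT) scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$, where $P$ is the quadratic representation [5, 6]. Put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.\tag{1}$$

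A kernel function $\psi$ gives the proximity measure $\Psi(v)=\operatorname{tr}\psi(v)$. It also gives the search direction, which is the unique solution of

$$\mathcal A\Delta x=0,\qquad \mathcal A^T\Delta y+\Delta s=\mathcal Q\Delta x,\qquad d_x+d_s=-\psi'(v).\tag{2}$$

With $\|h\|_{\mathcal Q}^2=\langle h,\mathcal Qh\rangle$, the first two equations yield

$$\mu\langle d_x,d_s\rangle=\|\Delta x\|_{\mathcal Q}^2 .\tag{3}$$

Figure 1 shows the algorithm of [4], except that we allow any step size that keeps strict feasibility and satisfies the Armijo rule

$$\Psi(v_+)\le\Psi(v)-\sigma\alpha\|\psi'(v)\|^2.\tag{4}$$

The default step size of [4] satisfies (4) with $\sigma=1/4$ [4, Lemma 4.4].

> **Input:** $\theta\in(0,1)$; $\sigma\in(0,\frac12)$; $\varepsilon>0$; a threshold $\tau=\tau_0r>0$; a strictly feasible $(x^0,y^0,s^0)$ with $\Psi(v)\le\tau$ for $\mu=\mu^0=\langle x^0,s^0\rangle/r$.
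>
> **while** $r\mu\ge\varepsilon$ (outer iteration)
>
> &emsp; $\mu:=(1-\theta)\mu$
>
> &emsp; **while** $\Psi(v)>\tau$ (inner iteration)
>
> &emsp;&emsp; solve (2) and take a strictly feasible step whose size $\alpha>0$ satisfies (4)

**Figure 1** The algorithm. It is a large-update method when $\theta$ and $\tau_0$ are constants.

The loss of orthogonality in (3) is identified in [4] as the feature that separates CQSCO from SCO. However, orthogonality is easy to restore. If the quadratic term is replaced by a variable $t\ge\frac12\|x\|_{\mathcal Q}^2$, then (P) becomes an SCO problem with one additional Lorentz cone [7, 8]. The rank grows by only two, so [3] already gives bounds of the same order as [4]. This raises the question studied here: *does restoring orthogonality cost iterations, and can a better reformulation avoid the cost?*

Direct treatment of the quadratic term is an active subject in solver design [9–11], and computational advantages are reported in [9, 10]. We know of no earlier proof of a separation in iteration counts. The lower bounds of Todd and Ye [12], Deza *et al.* [13] and Allamigeon *et al.* [14] concern specially constructed linear problems. Our bounds apply to a given instance through the number

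$$E=\frac{\|x^0-x^*\|_{\mathcal Q}^2}{\mu^0}.\tag{5}$$

By Lemma 2.1, $E/r\in[0,1]$ is the share of the initial duality gap that is due to the quadratic term. Let $k$ be the rank added by the reformulation. The results are as follows.

1. On an epigraph reformulation with its natural starting point, every kernel function produces the direction (2) in the original variables. Each added cone reduces to one positive scalar, from which its share of (3) is subtracted at every step (Theorem 4.1).
2. In that setting, let $E=\Theta(r)$, $k\le r$ and $\psi'(t)=t-t^{-q}$. Then the large-update algorithm needs $\Omega((r/k)^{(q+1)/(2q)})$ iterations (Corollary 5.2). For $q=1$ there is also a bound for arbitrary step sizes when $(1-\theta)(r+k)<E$ (Theorem 5.4).
3. For every exact reformulation of the objective, with $E=\Theta(r)$ and $k\le r$, long-step methods with a fixed kernel need $\Omega(\max\{\sqrt{r/k},\,r/k^2\})$ iterations. Here the steps are at most full steps, and the auxiliary variables start with gap at most $k\mu^0$ and stay in a wide neighborhood (Theorem 5.5).
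4. On projection problems the centrally started direct method needs $O(1)$ inner iterations per update (Proposition 6.1). For the logarithmic kernel and steps at most one, $O(r)$ copies of the epigraph cone reproduce every large-update run of the direct algorithm (Theorem 5.6).
5. With the logarithmic kernel and exact line search, one update from the center of a projection problem costs $\Theta(1/(1-\theta))$ inner iterations as $\theta\to1$, for any fixed number of copies of the epigraph cone (Theorem 6.5). For $c=0$ the direct method needs one.

The idea of repeating the constraint that carries the objective goes back to Renegar's method of centers [15]. The proof of Theorem 5.5 uses the familiar Dikin ellipsoid [16].

Section 2 collects preliminaries, and Section 3 introduces the reformulations. Section 4 analyzes the steps, and Section 5 derives the iteration bounds. Section 6 compares the two approaches on explicit problems. Section 7 lists limitations and open questions.

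Throughout, $\|\cdot\|$ is the norm of the trace inner product on an EJA and the Euclidean norm on $\mathbf R^d$. The smallest eigenvalue is denoted by $\lambda_{\min}$. Scalar functions act on an EJA through the spectral decomposition [17].

## 2 Preliminaries

We write the elements of the Lorentz algebra of dimension $d+2$ as

$$\xi=[a,z,t]:=\Big(\frac{a+t}2,\frac{a-t}2,z\Big),\qquad a,t\in\mathbf R,\ z\in\mathbf R^d .$$

This algebra has rank two, and

$$\det\xi=at-\|z\|^2,\qquad \langle[a,z,t],[a',z',t']\rangle=aa'+2z^Tz'+tt'.$$

The element $[1,z,t]$ lies in the cone if and only if $t\ge\|z\|^2$. The linear map $\xi\mapsto\xi^\#=[t,-z,a]$ satisfies $\xi\circ\xi^\#=\det(\xi)e$. The standard formula for the quadratic representation [18] reads

$$P(\xi)\eta^\#=\langle\xi,\eta^\#\rangle\xi-\det(\xi)\eta.\tag{6}$$

A kernel function satisfies $\psi(1)=\psi'(1)=0$ and $\psi''>0$, and it tends to infinity at $0$ and at $\infty$. We assume that $\psi$ is eligible in the sense of [2] and that $m:=\inf\psi''>0$. Only two of the eligibility conditions are used in our estimates: $t\psi'(t)$ is increasing on $(0,1)$, and $\psi''$ is decreasing. The number $M=\sup_{t\ge1}2\psi(t)/t^2$ is then finite, and

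$$\frac m2(t-1)^2\le\psi(t)\le\frac{\psi'(t)^2}{2m}\quad(t>0),\qquad 0\le\psi'(t)\le\psi''(1)(t-1)\quad(t\ge1).\tag{7}$$

Our main examples are the kernels $\varphi_q$, $q\ge1$, defined by $\varphi_q'(t)=t-t^{-q}$. They are entries 1 and 3 of [4, Table 1], and they have $m=M=1$. The function $\varphi_1$ is the logarithmic kernel, which gives the classical NT direction.

The following lemma describes the size of $E$.

**Lemma 2.1** *Every feasible triple of* (P) *and* (D) *satisfies*

$$\langle x,s\rangle=\|x-x^*\|_{\mathcal Q}^2+\langle x,s^*\rangle+\langle x^*,s\rangle\ \ge\ \|x-x^*\|_{\mathcal Q}^2 .$$

*In particular, $E\le r$. If $\mathcal Q$ is positive definite and there are no equality constraints, then*

$$E\ge\frac r{(1+\beta)^2},\qquad\text{where }\ \beta^2=\frac{\langle c,\mathcal Q^{-1}c\rangle}{r\mu^0},\ \ \beta\ge0.$$

*Proof* Feasibility gives $\langle x-x^*,s-s^*\rangle=\|x-x^*\|_{\mathcal Q}^2$. Expanding the left-hand side proves the first claim.

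Without equality constraints we have

$$\langle x^0,s^*\rangle+\langle x^*,s^0\rangle=\langle x^0-x^*,\ s^*+\mathcal Qx^*\rangle .$$

Since $\langle x^*,s^*\rangle=0$, the elements $s^*+\mathcal Qx^*$ and $s^*-\mathcal Qx^*=c$ have the same $\mathcal Q^{-1}$-norm. The Cauchy-Schwarz inequality now gives $r\le E+\beta\sqrt{Er}\le(1+\beta)\sqrt{Er}$. □

For example, consider a least squares problem $\min\{\frac12\|\mathcal Fx-h\|^2:x\in\mathcal K\}$ with $\mathcal F$ injective. It has $E\ge r/4$ whenever the initial gap is at least $\|h\|^2$. For the test problem of [4, Section 6], which has $r=8$ and includes equality constraints, the reported solution gives $E=8-\operatorname{tr}X^*-\operatorname{tr}S^*\approx4.94$.

## 3 Properties of the reformulations

Let $\mathcal W$ be an EJA of rank $k$ with cone of squares $\mathcal L$, and put $\hat r=r+k$. The dimension of $\mathcal W$ is not restricted.

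**Definition 3.1** Let $\mathcal M$ be an affine subspace of $\{x:\mathcal Ax=b\}\times\mathcal W$, and let $\ell$ be an affine function. The SCO problem

$$\min\{\ell(x,\xi):\ (x,\xi)\in\mathcal M,\ x\in\mathcal K,\ \xi\in\mathcal L\}\tag{R}$$

is an *exact reformulation of added rank $k$* if it and its dual are strictly feasible and

$$f(x)=\inf\{\ell(x,\xi):(x,\xi)\in\mathcal M,\ \xi\in\mathcal L\}\qquad\text{whenever }\mathcal Ax=b.\tag{8}$$

This is the usual notion of a conic representation of the objective [8], with free auxiliary variables eliminated.

A pair $(s,\zeta)\in\mathcal K\times\mathcal L$ is a feasible dual slack of (R) if and only if $\ell(x,\xi)-\langle x,s\rangle-\langle\xi,\zeta\rangle$ is constant on $\mathcal M$. For a feasible primal-dual pair we define the *auxiliary gap* and the *duality gap* by

$$\Gamma=\langle\xi,\zeta\rangle,\qquad g=\langle x,s\rangle+\Gamma .$$

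The scaled point of (R) is $\hat v=(v,u)$ with $u\in\mathcal W$, and $\Gamma=\mu\|u\|^2$. Let $\mathcal M_0$ be the linear space parallel to $\mathcal M$. The search direction of (R) is the unique solution of

$$(\Delta x,\Delta\xi)\in\mathcal M_0,\quad(\Delta s,\Delta\zeta)\in\mathcal M_0^\perp,\quad d_x+d_s=-\psi'(v),\quad d_\xi+d_\zeta=-\psi'(u).\tag{9}$$

When Figure 1 is applied to (R), $r$ and $v$ are replaced by $\hat r$ and $\hat v$.

**Lemma 3.2** *Let $(x,\xi)$, $(s,\zeta)$ be a feasible primal-dual pair of* (R).

(a) *If $\mathcal Ax'=b$, then $f(x')\ge\ell(x,\xi)+\langle s,x'-x\rangle-\Gamma$.*

(b) *If $(h,\eta)\in\mathcal M_0$ and $\xi\pm\eta\in\mathcal L$, then $\|h\|_{\mathcal Q}^2\le2\Gamma$.*

(c) *One has $\|x-x^*\|_{\mathcal Q}^2\le2g$.*

(d) *If the pair is the $\mu$-center of* (R) *and $x(\mu)$ is the $\mu$-center of* (P)*, then $\|x-x(\mu)\|_{\mathcal Q}^2\le2k\mu$.*

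*Proof* (a) For $(x',\xi')\in\mathcal M$ with $\xi'\in\mathcal L$,

$$\ell(x',\xi')-\ell(x,\xi)=\langle s,x'-x\rangle+\langle\zeta,\xi'-\xi\rangle\ge\langle s,x'-x\rangle-\Gamma .$$

Take the infimum over $\xi'$ and use (8).

(b) Since $\ell$ is affine, (8) gives

$$\ell(x,\xi)\ge\tfrac12\big(f(x+h)+f(x-h)\big)=f(x)+\tfrac12\|h\|_{\mathcal Q}^2.$$

Part (a) with $x'=x$ gives $\ell(x,\xi)\le f(x)+\Gamma$.

(c) Part (a) with $x'=x^*$ gives $f(x)-f(x^*)\le g$. The optimality of $x^*$ gives $f(x)-f(x^*)\ge\frac12\|x-x^*\|_{\mathcal Q}^2$.

(d) Put $x'=x(\mu)$ and $s'=\mu(x')^{-1}$. Then $f(x)=f(x')+\langle s',x-x'\rangle+\frac12\|x-x'\|_{\mathcal Q}^2$. Together with (a), this yields

$$\tfrac12\|x-x'\|_{\mathcal Q}^2\le k\mu+\mu\langle x^{-1}-(x')^{-1},x-x'\rangle .$$

The last term is nonpositive because $-\log\det$ is convex. □

The standard reformulations are obtained as follows. Write $\frac12\|x\|_{\mathcal Q}^2=\sum_{i=1}^{l}\|\mathcal R_ix\|^2$ with linear maps $\mathcal R_i$, so that $\mathcal Q=2\sum_i\mathcal R_i^T\mathcal R_i$. The *epigraph reformulation* is

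$$\min\Big\{\langle c,x\rangle+\sum_{i=1}^lt_i:\ \mathcal Ax=b,\ x\in\mathcal K,\ \xi_i=[1,\mathcal R_ix,t_i]\in\mathcal L_i\Big\},$$

where the $\mathcal L_i$ are Lorentz cones. Its added rank is $k=2l$. We call it *repeated* if all $\mathcal R_i$ are equal. This includes the usual case $l=1$.

Let $(x,y,s)$ be strictly feasible for (P) and (D), and let $p_1,\dots,p_l$ be real numbers. The *lift of $(x,y,s)$ with levels $p_i$* is given by

$$t_i=\|\mathcal R_ix\|^2+p_i,\qquad\xi_i=[1,\mathcal R_ix,t_i],\qquad\zeta_i=\xi_i^\# .$$

For $(x',\xi')\in\mathcal M$ we have

$$\ell(x',\xi')-\langle x',s\rangle-\sum_i\langle\xi_i',\zeta_i\rangle=\langle c-s+\mathcal Qx,x'\rangle-\sum_it_i=b^Ty-\sum_it_i ,$$

which is constant. Hence the lift is a strictly feasible primal-dual pair if and only if all $p_i$ are positive. Moreover, $\xi_i\circ\zeta_i=p_ie$ and $\Gamma=2\sum_ip_i$.

The *natural starting point* is the lift of $(x^0,y^0,s^0)$ with all levels equal to $\mu^0$. It has the same values of $\mu^0$ and $\Psi$ as $(x^0,y^0,s^0)$. If $(x^0,y^0,s^0)$ is the $\mu^0$-center, then so is its natural lift.

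## 4 Analysis of the algorithms

We first show that an epigraph reformulation does not change the search direction. This holds for every kernel function, eligible or not.

**Theorem 4.1** *Consider the lift of $(x,y,s)$ with levels $p_i>0$, and put $u_i=\sqrt{p_i/\mu}$. The components $\Delta x$ and $\Delta s$ of the solution of* (9) *are those of the solution of* (2)*. A step of size $\alpha$ that keeps $x$ and $s$ interior leads to the lift of $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ with levels*

$$p_i^+=p_i-\alpha\mu\,u_i\psi'(u_i)-\alpha^2\|\mathcal R_i\Delta x\|^2 .\tag{10}$$

*Consequently,*

$$\|x_+-x\|_{\mathcal Q}^2=\Gamma-\Gamma_+-\alpha\mu\langle u,\psi'(u)\rangle .\tag{11}$$

*Proof* Since $\zeta_i=p_i\xi_i^{-1}$, the scaling point of the $i$th block is $w_i=\xi_i/\sqrt{p_i}$, and its scaled point is $u_ie$. After multiplication by $\sqrt\mu P(w_i)^{1/2}$, the last equation of (9) becomes

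$$\Delta\xi_i+\frac1{p_i}P(\xi_i)\Delta\zeta_i=-\frac{\psi'(u_i)}{u_i}\,\xi_i .\tag{12}$$

Let $(\Delta x,\Delta y,\Delta s)$ solve (2), and define

$$\Delta t_i=2(\mathcal R_ix)^T\mathcal R_i\Delta x-\mu u_i\psi'(u_i),\qquad\Delta\xi_i=[0,\mathcal R_i\Delta x,\Delta t_i],\qquad\Delta\zeta_i=\Delta\xi_i^\# .$$

We check that this solves (9). The first and third conditions are immediate.

A general element of $\mathcal M_0$ has components $h$ and $[0,\mathcal R_ih,t_i']$, where $\mathcal Ah=0$. Its inner product with $(\Delta s,\Delta\zeta)$ is

$$\langle h,\Delta s\rangle-2\sum_i(\mathcal R_ih)^T\mathcal R_i\Delta x=\langle h,\Delta s-\mathcal Q\Delta x\rangle=0 .$$

This is the second condition.

By (6), the left-hand side of (12) equals

$$\frac{\langle\xi_i,\Delta\xi_i^\#\rangle}{p_i}\,\xi_i=\frac{\Delta t_i-2(\mathcal R_ix)^T\mathcal R_i\Delta x}{\mu u_i^2}\,\xi_i=-\frac{\psi'(u_i)}{u_i}\,\xi_i .$$

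So we have found the unique solution of (9).

The map $\#$ is linear, so the relation $\zeta_i=\xi_i^\#$ is preserved by the step. The new level is $t_i+\alpha\Delta t_i-\|\mathcal R_i(x+\alpha\Delta x)\|^2$, which is (10). Summing (10) over $i$ and multiplying by two gives (11). □

By (3), the left-hand side of (11) is $\alpha^2\mu\langle d_x,d_s\rangle$. The non-orthogonality of the direct method is thus subtracted from the auxiliary gap, which must remain positive.

To count steps we use the following terminology, both for (P) and, with $\hat r$ in place of $r$, for (R). A *run* is a sequence of strictly feasible primal-dual points in which point $j\ge1$ is obtained from point $j-1$ by a step of size $\alpha_j>0$ along the search direction for some target $\mu=\mu_j>0$. The duality gap of point $j$ is $g_j$, and $\mu^0=g_0/r$. A run is *long-step with constant $C$* if

$$\sum_j\alpha_j\mu_j\le C\mu^0\qquad\text{and}\qquad\max\{g_{j-1},g_j\}\le Cr\mu_j\quad\text{for all }j.\tag{13}$$

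For the logarithmic kernel, (1)–(3) give

$$g_j=(1-\alpha_j)g_{j-1}+\alpha_jr\mu_j+\|x^j-x^{j-1}\|_{\mathcal Q}^2\tag{14}$$

on (P). On (R) the same formula holds with $\hat r$ and without the last term. In particular, the classical long-step method [19] applied to (R) satisfies (13). It takes $\hat r\mu_j/g_{j-1}$ in a fixed compact subinterval of $(0,1)$, and (14) then bounds $\alpha_j\hat r\mu_j$ by a constant multiple of $g_{j-1}-g_j$.

The next lemma shows that the runs of Figure 1 are long-step as well.

**Lemma 4.2** *There is a constant $C$, depending only on $m$, $M$, $\theta$, $\tau_0$ and $\sigma$, with the following properties. Every run of Figure 1 satisfies* (13) *and*

$$\sum_j\alpha_j\mu_j\|\psi'(v_j)\|^2\le Cr\mu^0,\tag{15}$$

*where $v_j$ is the scaled point at the start of step $j$. The step sizes of one outer iteration sum to at most $C$, and the gap at its end is at most $Cr\mu$.*

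*Proof* By (7) we have $t^2\le2+4\psi(t)/m$, and hence

$$g/\mu=\|v\|^2\le2r+4\Psi(v)/m.\tag{16}$$

An update of $\mu$ replaces an eigenvalue $t$ by $t'=t/\sqrt{1-\theta}$. If $t'\le1$, then $\psi(t')\le\psi(t)$. Otherwise $\psi(t')\le Mt'^2/2$. Therefore, after an update,

$$\Psi(v)\le c_0r,\qquad c_0=\tau_0+\frac{M(1+2\tau_0/m)}{1-\theta}.$$

By (4), this bound persists during the inner iterations, and $\sum\alpha_j\|\psi'(v_j)\|^2\le c_0r/\sigma$ over one outer iteration.

At every step, (7) gives $\|\psi'(v_j)\|^2\ge2m\Psi(v_j)>2m\tau_0r$. Hence $\sum\alpha_j\le c_0/(2m\sigma\tau_0)$ over one outer iteration. The values of $\mu$ in the outer iterations sum to at most $\mu^0/\theta$. All claims follow with

$$C=\max\Big\{2+\frac{4c_0}m,\ \frac{c_0}{\sigma\theta},\ \frac{c_0}{2m\sigma\tau_0\theta}\Big\}.\qquad\square$$

## 5 Complexity of the algorithms

For a run on (R), define $E$ by (5) from its starting point, and assume $E>0$. Let $N$ be the first index with

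$$g_N\le E\mu^0/8 .$$

If there is none, put $N=\infty$; the lower bounds below are then trivial. By Lemma 4.2, the algorithm of Figure 1 cannot stop before step $N$ when $\varepsilon\le E\mu^0/(8C)$.

Lemma 3.2(c) gives $\|x^N-x^*\|_{\mathcal Q}\le\frac12\sqrt{E\mu^0}$. By the triangle and Cauchy-Schwarz inequalities,

$$\sum_{j=1}^N\|x^j-x^{j-1}\|_{\mathcal Q}\ge\frac{\sqrt{E\mu^0}}2,\qquad N\sum_{j=1}^N\|x^j-x^{j-1}\|_{\mathcal Q}^2\ge\frac{E\mu^0}4 .\tag{17}$$

### 5.1 Lower bounds for the epigraph reformulations

**Theorem 5.1** *Consider an epigraph reformulation with its natural starting point.*

(a) *For the logarithmic kernel, every long-step run with constant $C$ satisfies*

$$N\ge\frac E{4k(1+C)} .$$

(b) *Let $S=\sqrt{\hat r/k}$, and let $\gamma\in(0,1)$ solve $-\psi'(\gamma)=S$. Every run of Figure 1 satisfies*

$$N\ge\frac E{4k(1+2C\gamma S)},$$

*where $C$ is the constant of Lemma 4.2.*

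*Proof* By Theorem 4.1, all points of the run are lifts. We sum (11) and use $\Gamma_0=k\mu^0$ and $\Gamma_N>0$. This gives

$$\sum_{j=1}^N\|x^j-x^{j-1}\|_{\mathcal Q}^2\le k\mu^0-\sum_{j=1}^N\alpha_j\mu_j\langle u^j,\psi'(u^j)\rangle,\tag{18}$$

where $u^j$ is the auxiliary part of the scaled point at the start of step $j$.

In case (a) we have $-t\psi'(t)=1-t^2\le1$. By (13), the right-hand side of (18) is at most $k\mu^0(1+C)$.

In case (b) we use the inequality

$$-t\psi'(t)\le\gamma S+\frac\gamma S\,\psi'(t)^2\qquad(t>0).$$

For $t\ge1$ the left-hand side is nonpositive. For $\gamma\le t<1$ it is at most $\gamma S$, because $t\psi'(t)$ is increasing. For $t<\gamma$ we have $|\psi'(t)|\ge S$, so it is at most $\gamma\psi'(t)^2/S$. By (13) and (15), the right-hand side of (18) is therefore at most

$$k\mu^0+C\mu^0\Big(k\gamma S+\frac{\gamma\hat r}S\Big)=k\mu^0(1+2C\gamma S).$$

Both claims now follow from (17). □

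**Corollary 5.2** *In the setting of Theorem 5.1*(b)*, the kernel $\varphi_q$ gives*

$$N\ge\frac1{4(1+2C)}\cdot\frac E{\hat r}\Big(\frac{\hat r}k\Big)^{\frac{q+1}{2q}},$$

*where $C$ depends only on $\theta$, $\tau_0$ and $\sigma$.*

*Proof* From $\gamma^{-q}-\gamma=S$ we get $\gamma S\le S^{1-1/q}$. Since $S\ge1$, the denominator in Theorem 5.1(b) is at most $4k(1+2C)S^{1-1/q}$. Now substitute $k=\hat r/S^2$. □

The upper bound for $\varphi_q$ in [4, Table 1] is $O(qr^{(q+1)/(2q)}\log(r/\varepsilon))$. So, with one epigraph cone, this power of $r$ occurs on every instance with $E=\Theta(r)$, however easy the instance may be.

For the logarithmic kernel and sufficiently small targets, no condition on the step sizes is needed.

**Lemma 5.3** *Consider a run with the logarithmic kernel on an epigraph reformulation. Suppose that it starts at a lift with arbitrary positive levels and that all targets are at most $\bar\mu$. Put $D=\|x^0-x^*\|_{\mathcal Q}$, and let $\hat r\bar\mu<\bar g<D^2$. If $J$ is the first index with $g_J\le\bar g$, then*

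$$J\ge\frac{(D-\sqrt{\bar g})^2}{\Gamma_0+k\bar\mu g_0/(\bar g-\hat r\bar\mu)} .$$

*Proof* For $1\le j\le J$, the version of (14) for (R) gives

$$g_{j-1}-g_j=\alpha_j(g_{j-1}-\hat r\mu_j)\ge\alpha_j(\bar g-\hat r\bar\mu).$$

Hence $\sum_{j\le J}\alpha_j\le g_0/(\bar g-\hat r\bar\mu)$. By (11) and $-t\psi'(t)\le1$, the sum $\sum_{j\le J}\|x^j-x^{j-1}\|_{\mathcal Q}^2$ is at most the denominator in the statement.

Point $J$ is a lift, so Lemma 2.1 gives $\|x^J-x^0\|_{\mathcal Q}\ge D-\sqrt{\bar g}$. The Cauchy-Schwarz inequality finishes the proof. □

**Theorem 5.4** *Consider a run with the logarithmic kernel on an epigraph reformulation with its natural starting point. Suppose that all targets are at most $(1-\theta)\mu^0$ and that $(1-\theta)\hat r<E$. Then, for any step sizes,*

$$N\ge\frac E{32k}\Big(1-\frac{(1-\theta)\hat r}E\Big)^3 .$$

*Proof* Put $a=(1-\theta)\hat r$. Apply Lemma 5.3 with $\bar\mu=(1-\theta)\mu^0$ and $\bar g=\frac12(E+a)\mu^0$, and note that $N\ge J$. The numerator is at least $\mu^0(E-a)^2/(16E)$. The denominator equals $k\mu^0(E+a)/(E-a)$, which is at most $2kE\mu^0/(E-a)$. □

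### 5.2 Lower bounds for arbitrary reformulations

In a general reformulation the iterates need not be related to those of the direct method. We replace (11) by Lemma 3.2(b), which uses only the curvature of $f$. The bound $2/\psi''(1)$ below is the full step; it equals one for the logarithmic kernel.

**Theorem 5.5** *Let* (R) *be any exact reformulation of added rank $k$. Consider a long-step run with constant $C$ such that $\Gamma_0\le k\mu^0$ and*

$$\alpha_j\le\frac2{\psi''(1)},\qquad\lambda_{\min}(u^j)\ge\gamma\qquad\text{for all }j,$$

*where $\gamma\in(0,1)$. Put $B=|\psi'(\gamma)|+\psi'(\gamma)^2/\psi''(1)$ and $C_1=1+BC$. Then*

$$N\ge\max\left\{\sqrt{\frac E{32C_1k}},\ \ \frac{\gamma^2}{128\,CC_1^2}\cdot\frac{E^2}{\hat rk^2}\right\}.$$

*Proof* Fix a step $j$ and write $u=u^j$. For $0\le a\le\alpha_j$, the auxiliary gap after a step of size $a$ is

$$\Gamma(a)=\Gamma_{j-1}-a\mu_j\langle u,\psi'(u)\rangle+a^2\mu_j\langle d_\xi,d_\zeta\rangle .$$

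By (9), $\langle d_\xi,d_\zeta\rangle\le\frac12\|\psi'(u)\|^2-\frac12\|d_\xi\|^2$.

For an eigenvalue $t$ of $u$, consider $-t\psi'(t)+\frac a2\psi'(t)^2$. If $t\ge1$, this is nonpositive, because $\frac a2\psi'(t)\le t-1$ by (7). If $\gamma\le t<1$, it is at most $B$. Thus

$$\Gamma(a)+\tfrac12a^2\mu_j\|d_\xi\|^2\le\Gamma_{j-1}+Bk\alpha_j\mu_j .$$

We sum over the steps and use (13). At every point of the polygonal path of the run we obtain $\Gamma\le C_1k\mu^0$, and moreover

$$\sum_j\alpha_j^2\mu_j\|d_\xi^j\|^2\le2C_1k\mu^0 .\tag{19}$$

For the first bound, apply Lemma 3.2(b) at the midpoint of step $j$, with $(h,\eta)$ equal to half the step. This gives $\|x^j-x^{j-1}\|_{\mathcal Q}^2\le8C_1k\mu^0$. The first inequality in (17) then yields $N\ge\sqrt{E/(32C_1k)}$.

For the second bound, let $t>0$ satisfy $t\|d_\xi^j\|\le\gamma$. Then $u\pm td_\xi^j\in\mathcal L$. The scaling is an automorphism of $\mathcal L$, so $\xi^{j-1}\pm t\Delta\xi\in\mathcal L$. Lemma 3.2(b) gives $t^2\|\Delta x\|_{\mathcal Q}^2\le2C_1k\mu^0$. Taking the supremum over these $t$, we obtain

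$$\|x^j-x^{j-1}\|_{\mathcal Q}^2\le\frac{2C_1k\mu^0}{\gamma^2}\,\alpha_j^2\|d_\xi^j\|^2 .$$

For $j\le N$ we have $E\mu^0/8<g_{j-1}\le C\hat r\mu_j$. Combining this with (19) gives

$$\sum_{j=1}^N\|x^j-x^{j-1}\|_{\mathcal Q}^2\le\frac{2C_1k\mu^0}{\gamma^2}\cdot\frac{8C\hat r}{E\mu^0}\cdot2C_1k\mu^0=\frac{32\,CC_1^2k^2\hat r\mu^0}{\gamma^2E}.$$

The second inequality in (17) now gives the second bound. □

The hypotheses hold for the classical long-step NT method in the one-sided wide neighborhood, started at the center, with steps at most one. On any exact reformulation of bounded added rank, that method therefore needs $\Omega(r)$ iterations whenever $E=\Theta(r)$.

### 5.3 Reproducing the direct method

For the logarithmic kernel we can determine exactly how many copies of the epigraph cone a given direct run requires.

**Theorem 5.6** *Consider a finite run on* (P) *with the logarithmic kernel, step sizes $\alpha_j\le1$ and targets $\mu^0\ge\mu_1\ge\mu_2\ge\cdots$. Let $G_j=\langle x^j,s^j\rangle$, and define*

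$$\nu_0=\mu^0,\qquad\nu_j=(1-\alpha_j)\nu_{j-1}+\alpha_j\mu_j .$$

*Use the same targets and step sizes on the repeated epigraph reformulation with its natural starting point. All points are strictly feasible if and only if*

$$k>\max_j\Big(\frac{G_j}{\nu_j}-r\Big).\tag{20}$$

*In that case the two runs have the same $x^j$ and $s^j$, and $g_j=\hat r\nu_j\le(1+k/r)G_j$.*

*If the direct run is long-step with constant $C$ and $k\ge2Cr$, then* (20) *holds, and the new run satisfies the hypotheses of Theorem 5.5 with the same $C$ and $\gamma=1/\sqrt2$.*

*Proof* By Theorem 4.1, the points are lifts of the direct iterates for as long as the levels stay positive. By (10), all levels have a common value $p_j$, and

$$p_j=(1-\alpha_j)p_{j-1}+\alpha_j\mu_j-\frac1k\|x^j-x^{j-1}\|_{\mathcal Q}^2 .$$

By (14),

$$G_j-r\nu_j=(1-\alpha_j)(G_{j-1}-r\nu_{j-1})+\|x^j-x^{j-1}\|_{\mathcal Q}^2 .$$

Induction gives $G_j\ge r\nu_j$ and $p_j=\nu_j-(G_j-r\nu_j)/k$. So all levels are positive exactly when (20) holds. In that case $g_j=G_j+kp_j=\hat r\nu_j\le\hat rG_j/r$.

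For the last claim, note that $\nu_j\ge\mu_j$ for $j\ge1$. Hence $G_j\le Cr\nu_j$ and $p_j\ge\nu_j/2$; the latter also holds for $j=0$. The eigenvalues of $u^j$ are therefore $\sqrt{p_{j-1}/\mu_j}\ge1/\sqrt2$. Finally, (13) carries over because $g_j/\hat r\le G_j/r$. □

The copies remain identical, so only one of them has to be stored and updated. Repetition amounts to giving the barrier of a single epigraph cone the weight $l$.

## 6 Comparison with the direct method

We call (P) a *projection problem* if $\mathcal Q$ is the identity and there are no equality constraints. The cone $\mathcal K$ and the element $c$ are arbitrary.

**Proposition 6.1** *Apply Figure 1 with $\sigma\le3/8$ to a projection problem, starting at the $\mu^0$-center. Then the step size $\alpha=1/\psi''(1)$ can be used in every inner iteration. Each outer iteration then has at most $C\psi''(1)$ inner iterations, where $C$ is the constant of Lemma 4.2.*

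*Proof* Take a Jordan frame of $c$. The center lies in its span. If $x$ and $s$ lie in the span, then so do $w$, $v$ and the solution of (2). In these coordinates $\Delta s=\Delta x$ gives $d_{si}=w_i^2d_{xi}$. Hence $0\le d_{xi}d_{si}\le\psi'(v_i)^2/4$.

Suppose that all $v_i\ge1$. This is true initially and is preserved by updates of $\mu$. For $0\le\alpha\le1/\psi''(1)$, (7) gives

$$1\le v_i^2-\alpha v_i\psi'(v_i)\le(v_i+\alpha d_{xi})(v_i+\alpha d_{si})\le\Big(v_i-\frac\alpha2\psi'(v_i)\Big)^2 .$$

So the step is strictly feasible by continuity, and $1\le v_i^+\le v_i-\frac\alpha2\psi'(v_i)$. Since $\psi''\le\psi''(1)$ on $[1,\infty)$,

$$\psi(v_i^+)\le\psi(v_i)-\frac\alpha2\psi'(v_i)^2+\frac{\psi''(1)\alpha^2}8\psi'(v_i)^2\le\psi(v_i)-\frac38\alpha\psi'(v_i)^2 .$$

Thus (4) holds. The count follows from Lemma 4.2. □

The next result shows that Theorem 5.1(a) has the right dependence on $k$.

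**Proposition 6.2** *Consider a repeated epigraph reformulation of a projection problem with $k\le2r$. For the logarithmic kernel there is a long-step run with constant $2$, starting at the $\mu^0$-center, such that $g_j=(1-\frac k{4r})^jg_0$.*

*Proof* On (P), take $\alpha_j=\alpha=k/(2r)$ and $\mu_j=\nu_{j-1}/2$. Then $\nu_j=(1-\alpha/2)\nu_{j-1}$. We use the coordinates of the previous proof and claim that $1\le x_i^js_i^j/\nu_j\le1+\alpha$.

Assume the claim for $j-1$, and put $z=x_i^{j-1}s_i^{j-1}$. The new product is

$$(1-\alpha)z+\alpha\mu_j+\alpha^2\Delta x_i^2,\qquad\text{where}\quad\Delta x_i^2=\frac{(z-\mu_j)^2}{(x_i^{j-1}+s_i^{j-1})^2}\le\frac z4\le\frac{\nu_{j-1}}2 .$$

The product stays positive along the step. At the end it is at least $\nu_j$, and it exceeds $\nu_j$ by at most

$$\big((1-\alpha)\alpha+\alpha^2/2\big)\nu_{j-1}=\alpha\nu_j.$$

This proves the claim. Hence $G_j/\nu_j-r\le k/2$, and Theorem 5.6 gives a run on the reformulation with $g_j=\hat r\nu_j$. It satisfies $\sum_j\alpha_j\mu_j\le\mu^0$ and $g_j\le g_{j-1}=2\hat r\mu_j$. □

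**Corollary 6.3** *Consider a projection problem with $r\mu^0\ge\|c\|^2$, and let $k\le r/32$. Start each formulation at its own $\mu^0$-center. For a fixed kernel and fixed parameters, the number of steps needed to reach a duality gap of at most $r\mu^0/128$ is as in Table 1.*

**Table 1** Steps needed for a fixed reduction of the gap on projection problems

| Formulation | Method | Steps |
|---|---|---|
| Direct | Figure 1, $\sigma\le3/8$, $\alpha=1/\psi''(1)$ | $O(1)$ |
| Any epigraph reformulation | Figure 1, kernel $\varphi_q$, any steps satisfying (4) | $\Omega\big((r/k)^{\frac{q+1}{2q}}\big)$ |
| Repeated epigraph reformulation | best long-step run with constant $C\ge2$, kernel $\varphi_1$ | $\Theta(r/k)$ |
| Any exact reformulation | any run as in Theorem 5.5 | $\Omega\big(\max\{\sqrt{r/k},\,r/k^2\}\big)$ |

*Proof* By Lemma 2.1, the center of (P) has $E\ge r/4$. By Lemma 3.2(d), the center of any exact reformulation has

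$$\sqrt E\ge\frac{\sqrt r}2-\sqrt{2k}\ge\frac{\sqrt r}4.$$

So $r\mu^0/128\le E\mu^0/8$, and the lower bounds follow from Corollary 5.2, Theorem 5.1(a) and Theorem 5.5.

By Lemma 4.2, the direct method reaches the required gap after $O(1)$ outer iterations. Proposition 6.1 then gives the first row. Proposition 6.2 gives the upper bound in the third row. □

Consider the logarithmic kernel and the runs of Theorem 5.5 on these problems. To match the $O(1)$ steps of the direct method, an added rank of order $r$ is necessary by the last row of Table 1. It is sufficient by Theorem 5.6.

**Remark 6.4** The separation also occurs for non-separable problems. Let $\mathcal K=\mathbf R^r_+$ with no equality constraints. Let $\mathcal Q=I+H$, where $H$ is symmetric with absolute row sums at most $1/2$. Start at the center, and take the logarithmic kernel, $\mu_j=0.9^j\mu^0$ and $\alpha_j=1$. The equation $(x_i+s_i)\Delta x_i+x_i(H\Delta x)_i=\mu-x_is_i$ gives

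$$\|\Delta x\|_\infty\le\max_i\frac{|\mu-x_is_i|}{\sqrt{x_is_i}},\qquad\|\Delta s\|_\infty\le\tfrac32\|\Delta x\|_\infty .$$

If all $x_is_i/\mu$ lie in $[0.9,1.1]$ before an update, they lie in $[1,11/9]$ after it. Then $|\Delta x_i\Delta s_i|\le\frac32\cdot\frac4{99}\mu<0.1\mu$. So the full step is strictly feasible and returns all ratios to $[0.9,1.1]$.

This is a long-step run with constant $9$ and a rate independent of $r$. With one epigraph cone and $\beta\le1$ in Lemma 2.1, every long-step run with this kernel and constant needs $\Omega(r)$ steps, by Theorem 5.1(a).

Finally, we consider the update parameter. The experiments in [4] favor a large $\theta$, with a warning that it can be too large. The following theorem shows that the reformulation alone can cause this.

At the $\mu^0$-center of (P), let $\Delta x^a$, $d_x^a$, $d_s^a$ solve (1) and (2) with $\mu=\mu^0$ and with $-e$ in place of $-\psi'(v)$. This is the affine-scaling direction. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $d_x^a\circ d_s^a$, and put $\omega=\sum_i\lambda_i=\langle d_x^a,d_s^a\rangle$. Let $t_a$ be the positive root of

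$$\pi(t)=1-t-\frac\omega kt^2,$$

and put $x^a=x^0+t_a\Delta x^a$.

**Theorem 6.5** *Fix an instance, $\mu^0$, $\tau\ge1$ and a repeated epigraph reformulation. Suppose that $\omega+k\min_i\lambda_i>0$ and $\|x^a-x^*\|_{\mathcal Q}>0$. Start Figure 1 at the $\mu^0$-center of the reformulation, with the logarithmic kernel and with* (4) *replaced by exact minimization of $\Psi$ along the search direction. Then the first outer iteration has $\Theta(1/(1-\theta))$ inner iterations as $\theta\to1$. The hypotheses hold for every projection problem and every $k$.*

*Proof* Put $\eta=1-\theta$. The first direction in the original variables is $\theta$ times the affine-scaling direction. Write $t=\alpha\theta$.

Since $d_s^a=-e-d_x^a$, these two elements share a Jordan frame. By (10), after the step the eigenvalues of $\eta\hat v^2$ are $1-t+t^2\lambda_i$ for $1\le i\le r$, together with $\pi(t)$ taken $k$ times. By hypothesis, $1-t+t^2\lambda_i>\pi(t)\ge0$ on $(0,t_a]$. So the strictly feasible steps are those with $t<t_a$, and

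$$2\Psi=\frac{\hat r(1-t)}\eta-\sum_i\log(1-t+t^2\lambda_i)-k\log\pi(t)+\text{const}.$$

The sum has a bounded derivative on $[0,t_a]$. The minimizer is interior, because $\Psi$ decreases at $t=0$ and tends to infinity at $t_a$. It therefore satisfies

$$\frac{k|\pi'(t)|}{\pi(t)}=\frac{\hat r}\eta+O(1).$$

Hence $\pi(t)=O(\eta)$. It follows that $\Gamma_1=O(\eta)$ and $x^1\to x^a$ as $\eta\to0$.

Now apply Lemma 5.3 to the run that starts at point $1$, with $\bar\mu=\eta\mu^0$ and $\bar g=\frac14\|x^a-x^*\|_{\mathcal Q}^2$. The numerator tends to $\bar g>0$, and the denominator is $O(\eta)$. So $\Omega(1/\eta)$ steps are needed to reach the gap $\bar g$. By (16), the outer iteration ends only with a gap $O(\eta)$, which is below $\bar g$ for small $\eta$. This proves the lower bound.

For the upper bound, $\Psi=O(1/\eta)$ after the update. While $\Psi>\tau$, the default step decreases $\Psi$ by at least a positive constant depending only on $\psi$ and $\tau$ [4, Theorem 4.5 and Section 5.1]. Exact minimization does at least as well.

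For a projection problem we have $d_{si}^a=w_i^2d_{xi}^a$ and $d_{xi}^a+d_{si}^a=-1$, so all $\lambda_i$ are positive. Moreover, $x^a$ and $x^a+c$ are both interior, so $x^a\ne x^*$. □

For $\min\{\frac12\|x\|^2:x\in\mathcal K\}$ the direct search direction points along the central path $x=s=\sqrt\mu\,e$. Exact line search therefore reaches the new center in one step, for every $\theta$. If $1-\theta$ is chosen of order $\varepsilon$, so that a single update suffices, the direct method takes one iteration and the reformulated method takes $\Theta(1/\varepsilon)$. This already happens for $r=1$.

## 7 Conclusions and remarks

The quantity $\langle d_x,d_s\rangle$ enters the upper bounds of [4] only through its sign. We have shown that its size determines the extra restriction that an epigraph reformulation places on the steps. Under the hypotheses of Theorem 5.5, no exact reformulation of small added rank avoids the resulting cost. For the logarithmic kernel and steps at most one, a weight of order $r$ on the epigraph cone removes it.

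The results concern feasible methods that move along the NT-scaled directions (9) with a common primal and dual step size. They do not cover higher-order correctors or homogeneous embeddings. The lower bounds count the steps needed for an initial reduction of the gap, and they carry no factor $\log(1/\varepsilon)$. We also do not claim that the direct method is fast on every instance.

Three questions remain open. The first is whether the factor $k^2$ in Theorem 5.5 can be replaced by $k$, as it can for epigraph reformulations. The second is whether the condition $\lambda_{\min}(u^j)\ge\gamma$ in that theorem is necessary. The third is whether an analogue of (10) holds for convex quadratic constraints, whose multipliers change along the run.
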